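\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\CP}{CP}

\title{The Number of Solutions to Non-generic\\ Polynomial Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial complementarity problem of degree $d$ in $n$ variables has at most $(d+1)^n$ solutions when the equations $x_if_i(x)=0$ have finitely many complex zeros. We ask what remains of this bound if only the solution set itself is assumed to be finite. The bound fails for every $d\geq 2$, and the dimension of the complex zero set governs the failure. If this dimension is at most $k$, where $1\le k\le n$, then the largest finite number of solutions lies between $(n/(29k))^k(d+1)^n$ and $(14n/k)^k(d+1)^n$. The upper estimate also holds for the number of connected components of an infinite solution set. Without a restriction on the dimension, the excess is exponential in $n$, even for problems given by positive tensors, and the number of solutions is at most $(2d+1)^n$. As a consequence, a generic perturbation of a strictly copositive problem can miss all but an exponentially small fraction of its finitely many solutions.

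\medskip
\noindent\textbf{Keywords} polynomial complementarity problem $\cdot$ finite solution set $\cdot$ B\'ezout bound $\cdot$ connected component $\cdot$ complete intersection $\cdot$ copositive tensor

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 14P10 $\cdot$ 14P25
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R^n$ be a polynomial mapping of degree at most $d$. The associated polynomial complementarity problem (PCP) \cite{gowda} asks for the points $x\in\R^n$ with
\[x\geq 0,\quad f(x)\geq 0,\quad x_1f_1(x)=\dots=x_nf_n(x)=0.\]
The case $d=1$ is the linear complementarity problem \cite{fp}. When $f$ is the sum of a homogeneous mapping and a constant vector, one speaks of a tensor complementarity problem.

Qi and Huang \cite[Problem 4]{qh} raised the issue of counting the solutions of a tensor problem that has finitely many. Hieu, Iusem, Schm\"olling and Takeda \cite{hist} studied it for the mappings that they call $\D_0$, namely those for which the equations $x_if_i=0$ have finitely many \emph{complex} zeros. They showed that this property is generic, and that the maximum number of solutions of a $\D_0$ problem is the B\'ezout number $(d+1)^n$. They also proposed to treat copositive problems outside this class by perturbing them into it.

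A problem can have finitely many solutions without being $\D_0$. This suggests the following question, which we have not found in the literature.
\begin{quote}
\emph{Does the bound $(d+1)^n$ hold for every PCP with finitely many solutions? If not, how does the maximum depend on the dimension of the complex zero set?}
\end{quote}
For $d=1$ the bound does hold, by convexity. We show that it fails for every $d\geq 2$. Let $N_k(n,d)$ be the largest finite number of solutions when the complex zero set has dimension at most $k$. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:main}
\Big(\frac{n}{29k}\Big)^k\ \leq\ \frac{N_k(n,d)}{(d+1)^n}\ \leq\ \Big(\frac{14n}{k}\Big)^k
\qquad (d\geq 2,\ 1\leq k\leq n).
\end{equation}
The constants do not depend on $n$, $k$ or $d$. For fixed $k$, the maximum is therefore of exact order $n^k(d+1)^n$. The upper estimate comes from the bound $\binom{3n+2}{k}(d+1)^n$ on the number of connected components (Theorem~\ref{thm:upper}), which needs no finiteness or smoothness assumption and reduces to the sharp bound of \cite{hist} for $k=0$. If $k$ is unrestricted, the maximum exceeds $(d+1)^n$ by a factor exponential in $n$ and is at most $(2d+1)^n$ (Theorem~\ref{thm:general}).

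Related questions have been studied for systems of real equations. The product of the degrees need not bound the number of isolated real zeros when the degrees are unequal; see the discussion in \cite{bb16}. For equal degrees, see \cite{clr}, \cite[Sect.~III]{shapiro} and Remark~\ref{rmk:slack} below. Examples of that kind do not settle our question. A PCP of degree $d$ has to beat $(d+1)^n$ rather than $d^n$, and its solution set has to remain finite on all $2^n$ faces of the orthant.

The available upper bounds do not detect the order in \eqref{eq:main}. Milnor's bound \cite{milnor}, applied to the squared slack system of \cite{hist}, gives $(d+1)(2d+1)^{3n-1}$. The bounds in \cite{bb12,bb16,walsh} take the dimension into account, but contain factors that are at least exponential in $n$ or depend on $n$ in an unspecified way. Those in \cite{st} concern smooth varieties. The bounds in \cite[Theorems 2 and 3]{bp} do not involve the ambient dimension, but they grow like the $(k+1)$-st power of the degree of the variety and do not count its isolated real points. The work closest to our upper bound is the estimate of Wan and Zhang \cite{wz} for the Betti numbers of singular affine complete intersections. We run their argument with coefficients modulo $2$, and combine it with Smith's inequality and with a relaxation of the inequalities in the manner of \cite{bpr}.

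Section~\ref{sec:pre} fixes the notation and states the topological tools. Section~\ref{sec:lower} constructs problems with many solutions for $k=1$, and Section~\ref{sec:main} proves \eqref{eq:main}. Unrestricted problems are treated in Section~\ref{sec:general}, and copositive tensor problems in Section~\ref{sec:copositive}. The appendix proves the Betti number estimate.

\section{Preliminaries}\label{sec:pre}

\subsection{Complementarity Problems and $\D_k$ Mappings}

We follow the notation of \cite{hist}. The problem given by $f$ is $\CP(f)$, and its solution set is $\Sol(f)$. We put $[n]=\{1,\dots,n\}$ and $\I[f]=\langle x_1f_1,\dots,x_nf_n\rangle$, and we write $V_\C(\I[f])$ for the complex zero set of this ideal. The support of a vector is the set of indices of its nonzero coordinates. For $\ell\subseteq[n]$, we identify $\R^\ell$ and $\C^\ell$ with the corresponding coordinate subspaces. A semi-algebraic set $S$ has finitely many connected components, and their number is denoted by $b_0(S)$.

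\begin{definition}
Let $0\le k\le n$. The mapping $f$ is \emph{$\D_k$} if $\dim V_\C(\I[f])\leq k$. We denote by $N_k(n,d)$ the supremum of $\#\Sol(f)$ over all $\D_k$ mappings $f:\R^n\to\R^n$ of degree at most $d$ with $\Sol(f)$ finite. Every mapping is $\D_n$, and we write $N(n,d)=N_n(n,d)$.
\end{definition}

By \cite[Sect.~4.2]{hist}, $N_0(n,d)=(d+1)^n$. This value is attained by $f_i=\prod_{j=1}^d(j-x_i)$.

If two problems are placed side by side on disjoint sets of variables, the solution set and the complex zero set of the combined problem are Cartesian products. Hence
\begin{equation}\label{eq:product}
N_{k+k'}(n+n',d)\ \geq\ N_k(n,d)\,N_{k'}(n',d).
\end{equation}

\subsection{Complete Intersections and Smith's Inequality}

We call $W\subseteq\C^n$ a \emph{complete intersection of type $(j,D)$} if it is the zero set of $n-j$ polynomials of degree at most $D$ and $\dim W\leq j$. Such a set is empty or has pure dimension $j$. It may be singular, and its equations need not generate a radical ideal.

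\begin{lemma}\label{lm:cut}
If $f$ is $\D_k$ of degree at most $d$, then $V_\C(\I[f])$ is contained in a complete intersection of type $(k,d+1)$ defined by real polynomials.
\end{lemma}

\begin{proof}
Let $0\le i<n-k$, and suppose that real linear combinations $g_1,\dots,g_i$ of $x_1f_1,\dots,x_nf_n$ define a set of dimension at most $n-i$. An irreducible component of dimension $n-i>k$ is not contained in $V_\C(\I[f])$, so the real combinations vanishing on it form a proper subspace. Choose $g_{i+1}$ outside these finitely many subspaces. Then $g_1,\dots,g_{i+1}$ define a set of dimension at most $n-i-1$, and the claim follows by induction.
\end{proof}

Let $\F$ be the field with two elements, and let $b_c^i(X)=\dim H^i_c(X;\F)$ denote the Betti numbers with compact supports. For a closed semi-algebraic set $X$, the number $b_c^0(X)$ counts its compact connected components. If $W\subseteq\C^n$ is defined by real polynomials, Smith's inequality \cite[Chapter III]{bredon} gives
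\begin{equation}\label{eq:smith}
\sum_i b_c^i(W\cap\R^n)\ \leq\ \sum_i b_c^i(W).
\end{equation}
Here the inequality is applied to complex conjugation, acting on the pair formed by the projective closure of $W$ and its part at infinity.

The next statement is a variant of \cite[Theorems 1.2.2 and 4.2.1]{wz}. Those results use coefficients of characteristic zero, whereas \eqref{eq:smith} requires $\F$. The argument of Wan and Zhang carries over, and we give it in the appendix.

\begin{theorem}\label{thm:ci}
Let $D\geq 2$ and $0\leq j\leq n$. Every complete intersection $W\subseteq\C^n$ of type $(j,D)$ satisfies
\[\sum_i b_c^i(W)\ \leq\ \binom nj D^{n-j}(D-1)^j\ \le\ \binom nj D^n.\]
\end{theorem}

\section{$\D_1$ Problems Exceeding the B\'ezout Bound}\label{sec:lower}

This section proves the following result.

\begin{theorem}\label{thm:lower}
For all $d\geq 2$ and $n\geq 4$,
\[N_1(n,d)\ >\ \frac{n-1}{27}\,(d+1)^n.\]
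\end{theorem}

The constructions have a variable $x$ whose component of $f$ is identically zero. Each of the other variables excludes an open interval of values of a polynomial $u(x)$, and only the endpoints of these intervals survive. At each endpoint, the other variables retain a fixed proportion of the largest possible number of solutions.

\subsection{Problems in One Variable}

Throughout this section, we set
\[m=\lfloor d/2\rfloor\geq 1,\qquad Q(y)=\prod_{i=1}^m(y-i)^2.\]

\begin{lemma}\label{lm:one}
The following statements hold for complementarity problems in one variable $y$.
\begin{itemize}
\item[\rm a)] The problem given by $c-yQ(y)$ has no solution if $c<0$, has $m+1$ solutions if $c=0$, and has $2m+2$ solutions if $0<c<1/32$.
\item[\rm b)] The problem given by $c-Q(y)$ has no solution if $c<0$, has $m$ solutions if $c=0$, and has $2m$ solutions if $0<c<1/16$.
\item[\rm c)] Let $\varepsilon>0$ and $b\geq 0$ satisfy $\varepsilon(b+m+1)^2<1/16$. The problem given by $Q(y)-\varepsilon b(b+y)$ has the solution $0$. It has $m$ positive solutions if $b=0$, and $2m$ positive solutions if $b>0$. All its solutions are smaller than $m+1$.
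\end{itemize}
\end{lemma}

\begin{proof}
The solutions of the problem given by $p(y)$ are the positive roots of $p$, together with $0$ if $p(0)\geq 0$. Since $Q\ge0$ and $Q(0)\geq 1$, the cases $c\leq 0$ and $b=0$ are immediate. In the remaining cases, $0$ is a solution in a) and c), but not in b).

At a half-integer, at most two of the numbers $|y-i|$ equal $1/2$, and the others exceed $1$. So $Q\geq 1/16$ there. In a), the polynomial therefore alternates in sign at $0,\frac12,1,\dots,m,m+\frac12$. In b) and c), it alternates in sign at $\frac12,1,\dots,m,m+\frac12$. In each case, this yields as many roots in $(0,m+\frac12)$ as the degree allows.
\end{proof}

Given $L>0$, we fix a number $\varepsilon$ and a real polynomial $u(x)$ of degree $m$ such that
\begin{equation}\label{eq:u}
0<\varepsilon<\frac{1}{32L^2},\qquad u(x)=c\ \text{ has $m$ distinct nonnegative roots for every } c\in[0,L].
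\end{equation}
For instance, one can take $u(x)=2L\,T_m(x-1)$, where $T_m$ is the Chebyshev polynomial of degree $m$. The component of a mapping that is paired with a variable $v$ is denoted by $f_v$.

\subsection{Odd Degrees}

Let $d=2m+1$ and $s=n-1\geq 3$, and take $L=s$ in \eqref{eq:u}. Put
\[g_j(t)=(t-j)(t-j-1)\quad (j\in[s-1]),\qquad g_s(t)=(t-1)(s-t).\]
In the variables $x,y_1,\dots,y_s$, define
\begin{equation}\label{eq:odd}
f_x=0,\qquad f_{y_j}=\varepsilon\, g_j(u(x))-y_jQ(y_j)\quad (j\in[s]).
\end{equation}

\begin{proposition}\label{prop:odd}
The mapping \eqref{eq:odd} has degree $d$, is $\D_1$, and satisfies
\[\#\Sol(f)=\frac{sm}{4}\,(d+1)^s.\]
\end{proposition}

\begin{proof}
The degree is $d$ because $g_j(u(x))$ has degree $2m$. For fixed $x\in\C$, the product $y_jf_{y_j}$ is a nonzero polynomial in $y_j$ alone. So the projection of $V_\C(\I[f])$ to the $x$-axis has finite fibers, and $f$ is $\D_1$.

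By Lemma~\ref{lm:one}\,a), every solution satisfies $g_j(u(x))\geq 0$ for all $j$. The inequality for $j=s$ places $u(x)$ between $1$ and $s$, and the others exclude the intervals $(j,j+1)$. Hence $u(x)\in[s]$, which leaves $sm$ values of $x$, all nonnegative.

At each of these values, exactly two of the numbers $\varepsilon g_j(u(x))$ vanish, and the others lie in $(0,1/32)$. By Lemma~\ref{lm:one}\,a), two of the variables $y_j$ have $(d+1)/2$ admissible values each, and the others have $d+1$ each.
\end{proof}

\begin{remark}\label{rmk:slack}
The mechanism can already be seen with squared slack variables. The $s$ quadratic equations $z_j^2=g_j(x)$ in $s+1$ variables have exactly $s\,2^{s-2}$ real zeros. For $s\geq 9$, this exceeds the value $2^{s+1}$ predicted for equations by Ottaviani and Shapiro \cite[Conjecture 4]{shapiro}. We claim no priority for this observation about equations, and we do not use it.
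\end{remark}

For larger degrees, a variant of \eqref{eq:odd} needs only a few variables.

\begin{example}\label{ex:six}
Let $n=6$ and $d=13$, so that $m=6$. Put $P_j(x)=\prod_{i=1}^{m_j}(x-j+i/7)^2$, where $(m_1,\dots,m_5)=(6,5,5,5,6)$. In \eqref{eq:odd}, replace the five polynomials $g_j(u(x))$ by
\[(x-1)P_1,\qquad (x-j+1)(x-j)P_j\quad (j=2,3,4),\qquad (4-x)P_5.\]
They are simultaneously nonnegative only at the $27$ roots of the $P_j$, where one of them vanishes, and at $x=1,2,3,4$, where two of them vanish. For small $\varepsilon>0$, Lemma~\ref{lm:one}\,a) gives exactly
\[\Big(\frac{27}{2}+\frac44\Big)14^5=7\,798\,448\]
solutions, whereas $(d+1)^n=7\,529\,536$.
\end{example}

\subsection{Even Degrees}

Even degrees present a parity obstruction. A problem of even degree $d$ in one variable with $d+1$ solutions has a positive leading coefficient, so it stays solvable under every change of the lower coefficients. Such a variable cannot exclude a prescribed interval. We therefore let the intervals depend on the unknowns. The $j$-th interval will have length $y_j$, so that it is empty when $y_j$ takes the persistent value $0$.

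Let $d=2m$ and $s=n-2\geq 1$, and take $L=(m+1)s$ in \eqref{eq:u}. The variables are $x,z,y_1,\dots,y_s$. Put $a_0=0$ and $a_j=y_1+\dots+y_j$, and define
\begin{equation}\label{eq:even}
\begin{aligned}
f_x&=0,\\
f_z&=\varepsilon\, u(x)\big(a_s-u(x)\big)-Q(z),\\
f_{y_j}&=Q(y_j)-\varepsilon\big(u(x)-a_{j-1}\big)\big(u(x)-a_j\big)\qquad (j\in[s]).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:even}
The mapping \eqref{eq:even} has degree $d$, is $\D_1$, and satisfies
\[\#\Sol(f)=s\,m^3(d+1)^{s-1}+\frac{m^2}{2}\big((d+1)^s+1\big).\]
\end{proposition}

\begin{proof}
The claim about the degree is clear. For fixed complex values of $x,y_1,\dots,y_{j-1}$, the second term of $f_{y_j}$ is affine in $y_j$. Hence $y_jf_{y_j}$ is a monic polynomial of degree $d+1$ in $y_j$. Likewise, $-zf_z$ is monic in $z$. So the projection of $V_\C(\I[f])$ to the $x$-axis has finite fibers, and $f$ is $\D_1$.

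Consider a solution. We have $0=a_0\leq a_1\leq\dots\leq a_s$. The inequality $f_z\geq 0$ gives $0\leq u(x)\leq a_s$. If $a_{j-1}<u(x)<a_j$ for some $j$, then $y_j>0$ and $f_{y_j}>0$, which contradicts complementarity. Thus $u(x)=a_t$ for some $t\in\{0,\dots,s\}$. We take the smallest such $t$. This amounts to requiring that $t=0$ or $y_t>0$.

Under the condition $u(x)=a_t$, we have
\begin{equation}\label{eq:triangular}
f_{y_j}=Q(y_j)-\varepsilon b_j(b_j+y_j),\qquad
b_j=\begin{cases} y_{j+1}+\dots+y_t & \text{if } j\leq t,\\ y_{t+1}+\dots+y_{j-1} & \text{if } j>t,\end{cases}
\end{equation}
where empty sums are zero. For $0\le p\leq s$, call $(w_1,\dots,w_p)$ a \emph{chain} if each $w_i$ solves the problem in Lemma~\ref{lm:one}\,c) with $b=w_1+\dots+w_{i-1}$. By induction on $i$, we have $b+m+1\leq i(m+1)\leq L$, so the lemma applies at every step and the entries of a chain sum to at most $L$. There are $m(d+1)^{p-i}$ chains whose first nonzero entry is $w_i$. Summing over $i$, we find $((d+1)^p-1)/2$ nonzero chains, in addition to the zero chain.

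By \eqref{eq:triangular}, the solutions with a given $t$ are exactly the points that satisfy the following conditions:
\begin{itemize}
\item $(y_t,\dots,y_1)$ and $(y_{t+1},\dots,y_s)$ are chains, and $y_t>0$ if $t\geq 1$;
\item $z$ solves the problem in Lemma~\ref{lm:one}\,b) with $c=\varepsilon a_t(a_s-a_t)\in[0,1/32)$;
\item $x$ is one of the $m$ roots of $u(x)=a_t$.
\end{itemize}

If $t=0$, then $c=0$, and we obtain $m^2((d+1)^s+1)/2$ solutions. If $t\geq 1$, there are $m(d+1)^{t-1}$ choices for the first chain, and $c=0$ if and only if the second chain is zero. The second chain and $z$ can therefore be chosen in
\[m+2m\cdot\frac{(d+1)^{s-t}-1}{2}=m(d+1)^{s-t}\]
ways. Including the choice of $x$, each $t\in[s]$ contributes $m^3(d+1)^{s-1}$ solutions.
\end{proof}

\begin{example}
Let $d=2$ and $n=28$. We may take $u(x)=x$ and $\varepsilon=10^{-5}$, so that $f_x=0$ and
\[f_z=10^{-5}x(a_{26}-x)-(z-1)^2,\qquad f_{y_j}=(y_j-1)^2-10^{-5}(x-a_{j-1})(x-a_j).\]
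This quadratic problem has exactly $(55\cdot 3^{25}+1)/2$ solutions, which is more than $3^{28}$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For odd $d$, Proposition~\ref{prop:odd} gives
\[\frac{\#\Sol(f)}{(d+1)^n}=\frac{(n-1)m}{8(m+1)}\geq\frac{n-1}{16}.\]
For even $d$, the second term in Proposition~\ref{prop:even} exceeds $m^3(d+1)^{s-1}$, because $d+1>2m$. Hence
\[\frac{\#\Sol(f)}{(d+1)^n}>(n-1)\Big(\frac{m}{2m+1}\Big)^3\geq\frac{n-1}{27}.\qedhere\]
\end{proof}

\section{The Number of Solutions of $\D_k$ Problems}\label{sec:main}

\subsection{A Bound on the Number of Connected Components}

\begin{theorem}\label{thm:upper}
Let $d\geq 1$ and $0\leq k\leq n$. If $f:\R^n\to\R^n$ is $\D_k$ of degree at most $d$, then
\[b_0(\Sol(f))\ \leq\ \binom{3n+2}{k}(d+1)^n.\]
\end{theorem}

\begin{proof}
Let $W$ be the complete intersection given by Lemma~\ref{lm:cut}. Choose $R>0$ such that every component of $\Sol(f)$ meets the half-space $x_1+\dots+x_n\leq R$. Put $M=2n+2$, and let $h_1,\dots,h_M$ be the polynomials
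\[x_1,\dots,x_n,\qquad f_1,\dots,f_n,\qquad -\sum_{i=1}^n x_if_i,\qquad R-\sum_{i=1}^nx_i.\]
Their degrees are at most $d+1$. For $\delta\in[0,1]^M$, consider the compact semi-algebraic set
\[S_\delta=\{x\in W\cap\R^n:\ h_i(x)\geq-\delta_i,\ i\in[M]\}.\]

The set $S_0$ is the part of $\Sol(f)$ in the half-space, so $b_0(\Sol(f))\leq b_0(S_0)$. Take pairwise disjoint open neighborhoods of the components of $S_0$. By compactness, their union contains $S_\delta$ for all sufficiently small $\delta$. Since $S_0\subseteq S_\delta$, every such $\delta$ satisfies
\begin{equation}\label{eq:relax}
b_0(\Sol(f))\leq b_0(S_\delta).
\end{equation}

For $J\subseteq[M]$, put $W_J=\{x\in W: h_i(x)=-\delta_i,\ i\in J\}$. By the theorem on the dimension of fibers, for $\delta$ outside a proper algebraic subset of $\C^M$ we have $\dim W_J\leq k-\#J$ for all $J$, where negative dimension means that the set is empty. A proper algebraic subset contains no nonempty open subset of $\R^M$. So we can fix a $\delta$ that has this property and satisfies \eqref{eq:relax}. For $\#J\leq k$, the set $W_J$ is then a complete intersection of type $(k-\#J,d+1)$ defined by real polynomials. By \eqref{eq:smith} and Theorem~\ref{thm:ci},
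\begin{equation}\label{eq:WJ}
b_c^0(W_J\cap\R^n)\leq\binom{n}{k-\#J}(d+1)^n.
\end{equation}

Let $C$ be a component of $S_\delta$, and choose $J$ maximal such that $C\cap W_J\neq\emptyset$. At every point of $C\cap W_J$, the inequalities with indices outside $J$ are strict. Since $C$ is open in $S_\delta$, it follows that $C\cap W_J$ is open in $W_J\cap\R^n$. It is also compact. Hence $C$ contains a compact component of $W_J\cap\R^n$, and in particular $\#J\leq k$.

Distinct components of $S_\delta$ are disjoint. Therefore \eqref{eq:WJ} and Vandermonde's identity give
\[b_0(S_\delta)\leq\sum_{i=0}^k\binom Mi\binom{n}{k-i}(d+1)^n=\binom{3n+2}{k}(d+1)^n.\]
Together with \eqref{eq:relax}, this proves the theorem.
\end{proof}

\subsection{Sharpness of the Bound}

We now show that finite solution sets already attain the bound of Theorem~\ref{thm:upper}, up to the $k$-th power of an absolute constant.

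\begin{theorem}\label{thm:main}
For all $d\geq 2$ and $1\leq k\leq n$,
\[\max\Big\{1,\Big(\frac{n}{29k}\Big)^k\Big\}\ \leq\ \frac{N_k(n,d)}{(d+1)^n}\ \leq\ \binom{3n+2}{k}\ \leq\ \Big(\frac{14n}{k}\Big)^k.\]
\end{theorem}

\begin{proof}
The second inequality follows from Theorem~\ref{thm:upper}. The third follows from $\binom{3n+2}{k}\leq(5\mathrm{e}n/k)^k$ and $5\mathrm{e}<14$.

For the first inequality, note that $N_k(n,d)\geq N_0(n,d)=(d+1)^n$. So we may assume that $n>29k$. Put $p=\lfloor n/k\rfloor\geq 29$. Then
\[\frac{p-1}{27}>\frac{n/k-2}{27}>\frac{n}{29k}.\]
Split the variables into $k$ blocks of size $p$ and a remainder of size $n-kp$. Use Theorem~\ref{thm:lower} on each block, and an extremal $\D_0$ problem on the remainder. By \eqref{eq:product},
\[N_k(n,d)\geq N_1(p,d)^k\,(d+1)^{n-kp}\geq\Big(\frac{n}{29k}\Big)^k(d+1)^n.\qedhere\]
\end{proof}

\begin{remark}\label{rmk:linear}
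The assumption $d\geq 2$ is necessary. For $d=1$, the solution set is a union of $2^n$ convex polyhedra, so $N_k(n,1)=2^n$ for every $k$.
\end{remark}

\section{General PCPs with Finitely Many Solutions}\label{sec:general}

We now drop the assumption on the complex dimension. In this range, a critical point argument in the spirit of \cite{milnor}, carried out face by face, improves on Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:general}
For all $d\geq 2$ and $n\geq 1$,
\[2^{\lfloor n/55\rfloor}(d+1)^n\ \leq\ N(n,d)\ \leq\ (2d+1)^n.\]
The upper bound holds for the number of isolated solutions of any PCP of degree at most $d$ in $n$ variables.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives $N_1(55,d)>2(d+1)^{55}$, so the lower bound follows from \eqref{eq:product}.

For the upper bound, fix a nonempty set $\ell\subseteq[n]$ with $l$ elements. On $\R^\ell$, consider the $C^1$ function and the polynomials
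\[\psi=\sum_{i\in\ell}f_i^2+\sum_{i\notin\ell}\min\{f_i,0\}^2,\qquad \psi_J=\sum_{i\in\ell\cup J}f_i^2\quad (J\subseteq[n]\setminus\ell).\]
The zeros of $\psi$ in the open positive orthant of $\R^\ell$ are the solutions with support $\ell$. Around the isolated solutions with this support, choose disjoint closed balls in $\R^\ell$ on which $\psi$ vanishes only at the centers.

For sufficiently small $c\in\R^\ell$, the function $\psi(x)-\sum_{i\in\ell}c_ix_i$ attains its minimum over each ball at an interior point $\beta$. With $J=\{i\notin\ell: f_i(\beta)<0\}$, we have
\[\nabla\psi_J(\beta)=\nabla\psi(\beta)=c.\]
By Sard's theorem, we may take $c$ to be a regular value of all the mappings $\nabla\psi_J:\R^\ell\to\R^\ell$. The real solutions of $\nabla\psi_J=c$ are then nondegenerate, so B\'ezout's theorem bounds their number by $(2d-1)^l$.

Thus at most $2^{n-l}(2d-1)^l$ isolated solutions have support $\ell$. This also holds for $\ell=\emptyset$. Summing over all supports gives $(2d+1)^n$.
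\end{proof}

\begin{remark}
By \eqref{eq:product} and Fekete's lemma, the limit $\lambda_d=\lim_{n\to\infty}N(n,d)^{1/n}$ exists. Remark~\ref{rmk:linear} and Theorem~\ref{thm:general} show that $\lambda_d=d+1$ if and only if $d=1$. For $d\geq 2$, we have $2^{1/55}(d+1)\leq\lambda_d\leq 2d+1$. We do not determine its exact value.
\end{remark}

\section{Copositive Tensor Problems}\label{sec:copositive}

The mappings in Section~\ref{sec:lower} have a component that vanishes identically, but the exponential excess does not depend on this feature. We say that $F$ is a \emph{positive tensor mapping} of degree $d$ if $F=F^\infty+q$, where $q$ is a constant vector and each $F_i^\infty$ is a form of degree $d$ in which every monomial of degree $d$ has a positive coefficient.

All components of such an $F^\infty$ are positive at every nonzero point $x\geq 0$. Hence $F^\infty$ is strictly copositive, that is, $\sum_i x_iF_i^\infty(x)>0$ at these points, and $\Sol(F^\infty)=\{0\}$. So $F$ meets the hypotheses of the perturbation method in \cite[Sect.~7]{hist}, which replaces $F$ by a $\D_0$ mapping $F+a$ with a small generic vector $a$.

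\begin{proposition}\label{prop:tensor}
Let $d\ge1$, and let $f:\R^n\to\R^n$ have degree at most $d$ and a finite solution set. Then there is a positive tensor mapping $F$ of degree $d$ in $n+2$ variables such that
\[\#\Sol(f)\leq\#\Sol(F)<\infty.\]
\end{proposition}

\begin{proof}
In the variables $\xi=(x_0,x)$, define the polynomials $G_0=x_0^d-1$ and $G_i=x_0^df_i(x/x_0)$ for $i\in[n]$. The conditions on the pair $(x_0,G_0)$ force $x_0=1$, so $\Sol(G)=\{1\}\times\Sol(f)$.

Let $\sigma(\xi)=x_0+\dots+x_n$, and choose $\rho>0$ larger than all values of $\sigma$ on $\Sol(G)$. With one more variable $z$ and a vector $c\in\R^{n+1}$, put
\[\tau(\xi,z)=(\sigma(\xi)+z)^d-\rho^d,\qquad F(\xi,z)=\big(G(\xi)+\tau(\xi,z)\,c,\ \tau(\xi,z)\big).\]
If all coordinates of $c$ are sufficiently large, then $F$ is a positive tensor mapping.

The solutions of $\CP(F)$ with $\tau=0$ are exactly the points $(\xi,\rho-\sigma(\xi))$ with $\xi\in\Sol(G)$. Any other solution has $z=0$. If $\ell$ is the support of its part $\xi$, then
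\[-\frac{G_i(\xi)}{\tau(\xi,0)}=c_i\qquad (i\in\ell).\]
The left-hand sides define a rational mapping from $\C^\ell$ to $\C^\ell$, and its fibers are finite over the complement of a proper algebraic subset. There are finitely many supports. So we can choose $c$, with arbitrarily large coordinates, for which all these systems have finitely many solutions.
\end{proof}

\begin{corollary}
Let $d\geq 2$ and $n\geq 3$. There is a positive tensor mapping $F$ of degree $d$ in $n$ variables such that
\[2^{\lfloor (n-2)/55\rfloor}(d+1)^{n-2}\leq\#\Sol(F)<\infty.\]
Moreover, there is $\mu>0$ with the following property. For every $\D_0$ mapping $F':\R^n\to\R^n$ of degree at most $d$, the proportion of points of $\Sol(F)$ that lie within distance $\mu$ of $\Sol(F')$ is at most
\[(d+1)^2\,2^{-\lfloor (n-2)/55\rfloor}.\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:tensor}. Take $\mu$ smaller than half the least distance between two points of $\Sol(F)$. Each of the at most $(d+1)^n$ points of $\Sol(F')$ is then within distance $\mu$ of at most one point of $\Sol(F)$.
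\end{proof}

It is shown in \cite[Sect.~7]{hist} that, for small $a$, every solution of $\CP(F+a)$ is close to a solution of $\CP(F)$. The corollary quantifies the failure of the converse. For fixed $d$, approximating the whole finite set $\Sol(F)$ can require exponentially many $\D_0$ problems of the same degree, however they are chosen.

\section*{Conclusions}

The B\'ezout bound $(d+1)^n$ extends from $\D_0$ problems to all PCPs with finitely many solutions only in the linear case. For $d\geq 2$ and complex dimension at most $k$, the maximum is $(d+1)^n$ times $\Theta(n/k)^k$, with absolute constants, and the maximum number of connected components has the same order. Without a bound on the dimension, an exponential excess occurs even for positive tensors. The exact growth rate $\lambda_d$ remains open, as does the smallest $n$ for which the bound can fail; by Example~\ref{ex:six}, the latter is at most $6$.

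\section*{Appendix: Proof of Theorem~\ref{thm:ci}}

We follow the method of Wan and Zhang \cite{wz}. A degeneration bounds the middle cohomology, and hyperplane sections bound the rest. We use four standard facts about complex algebraic varieties in the classical topology. They hold with coefficients in any field, in particular in $\F$.

\begin{itemize}
\item[(F1)] If $X$ has pure dimension $j$ and is the zero set of $N-j$ regular functions on a smooth variety of pure dimension $N$, then the shifted constant sheaf $\F_X[j]$ is perverse \cite[Sect.~5.1]{dimca}.

\item[(F2)] (Artin vanishing.) If $\pi:X\to T$ is an affine morphism and $P$ is perverse on $X$, then $R\pi_!P\in{}^pD^{\geq 0}(T)$. In particular, $H^i_c(X,P)=0$ for $i<0$ when $X$ is affine \cite[Sect.~5.2]{dimca}.

\item[(F3)] (Weak Lefschetz theorem.) If $X\subseteq\C^n$ is an algebraic set, $P$ is perverse on $X$, and $H$ is a general affine hyperplane, then the Gysin map $H_c^{i-2}(X\cap H,P)\to H_c^i(X,P)$ is surjective for $i\geq 1$ \cite[Sect.~5]{dcm}.

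\item[(F4)] Let $r\geq 1$. The zero set $Y_j\subset\C^{r+j}$ of $r$ general polynomials of degree $D$ is smooth, and its projective closure is smooth and transversal to the hyperplane at infinity. It is diffeomorphic to the Milnor fiber of the leading forms, and so has the homotopy type of a wedge of $j$-spheres \cite{hamm}.
\end{itemize}

\begin{proof}
The cases $W=\emptyset$ and $j=n$ are trivial. So assume that $W\neq\emptyset$ and $r=n-j\geq 1$, and put
\[c_i=\binom{r+i-1}{i}D^r(D-1)^i\qquad (i\geq 0).\]

\emph{Step 1: $b_c^j(Y_j)\leq c_j$.} The set $Y_0$ consists of $D^r=c_0$ points, so let $j\geq 1$. Apply the Chern class formula for the Euler characteristic to the projective closure of $Y_j$ and to its section at infinity, and subtract. Writing $[h^j]$ for the coefficient of $h^j$, we obtain
\[\chi(Y_j)=D^r\,[h^j]\frac{(1+h)^{r+j}}{(1+Dh)^r}
=D^r\,[h^j]\,(1+h)^j\Big(1+\frac{(D-1)h}{1+h}\Big)^{-r}=\sum_{i=0}^j(-1)^ic_i.\]
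The number of spheres in (F4) is $\mu_j=(-1)^j(\chi(Y_j)-1)$, and so $\mu_j+\mu_{j-1}=c_j$. By Poincar\'e duality, $b_c^j(Y_j)=\mu_j\leq c_j$.

\emph{Step 2: $b_c^j(W)\leq c_j$.} Let $g=(g_1,\dots,g_r)$ define $W$, and let $G$ be a general system as in (F4). The system $(1-t)g+tG$ is general for all but finitely many $t\in\C$. Remove the nonzero exceptional values from $\C$, and call the remaining set $T$. Put
\[X=\{(t,x)\in T\times\C^n:\ (1-t)g(x)+tG(x)=0\},\]
and let $\pi:X\to T$ be the projection. Every fiber $X_t$ is a complete intersection of dimension $j$, and $X_0=W$. So $X$, which is defined by $r$ equations, has pure dimension $j+1$.

By (F1) and (F2), the complex $K=R\pi_!\F_X[j+1]$ belongs to ${}^pD^{\geq 0}(T)$. By base change, the stalks of its cohomology sheaves are
\[\mathcal H^i(K)_t=H_c^{i+j+1}(X_t;\F).\]
They vanish for $i<-1$, by (F1) and (F2) applied to $X_t$. Let $\iota$ be the inclusion of $0$ in $T$. It follows that $H^{-1}(\iota^!K)$ is the space of sections of $\mathcal H^{-1}(K)$ supported at $0$. This space is zero, because $K\in{}^pD^{\geq 0}(T)$.

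Consequently, the stalk of the constructible sheaf $\mathcal H^{-1}(K)$ at $0$ injects into its space of sections over a small punctured disc. The sheaf is locally constant there, so this space injects into the stalk at any point $t$ of the punctured disc. By Step 1, $b_c^j(W)\leq b_c^j(X_t)\leq c_j$.

\emph{Step 3: the other degrees.} We have $b_c^i(W)=0$ for $i<j$ by (F1) and (F2), and for $i>2j$ by dimension. If $j\geq 1$, a general hyperplane section $W\cap H$ is a complete intersection of type $(j-1,D)$ in $H\cong\C^{n-1}$, again defined by $r$ equations. By (F3),
\[b_c^{j+i}(W)\leq b_c^{(j-1)+(i-1)}(W\cap H)\qquad (1\leq i\leq j).\]
Taking $i$ successive sections and applying Step 2 gives $b_c^{j+i}(W)\leq c_{j-i}$ for $0\leq i\leq j$. Finally,
\[\sum_i b_c^i(W)\leq\sum_{i=0}^jc_i\leq D^r(D-1)^j\sum_{i=0}^j\binom{r+i-1}{i}=\binom nj D^{n-j}(D-1)^j.\qedhere\]
\end{proof}

\end{document}
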